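# Multi-Level Single Linkage: When Is a Rejection Final?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Level Single Linkage (MLSL) re-examines its sample as its threshold $\delta_k$ decreases, so a point that has been refused a local search may receive one later. We ask whether most rejections are nevertheless final. We study the basic rule, with uniform sampling in $[0,1]^d$, non-increasing thresholds, no tolerance on function values and no exclusion zones.

If $\sum k^{-2}\delta_k^{-d}$ converges, the probability that the $i$-th point is ever accepted tends to 0 uniformly over all objectives, and we find its worst-case order. For the classical thresholds the series diverges, whatever their parameter $\sigma_M$. Whenever it diverges, MLSL almost surely accepts *every* sample point, both for a generic continuous objective and for any Lipschitz objective perturbed by a fractional Brownian field. If also $d\ge2$, the acceptance probability can be kept arbitrarily close to 1 by a $C^\infty$ objective with a single local maximum.

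For the classical thresholds and the perturbed objectives, the proportion of the first $n$ points accepted by time $n^u$, $u\ge1$, tends almost surely to $1-u^{-\kappa/\sigma_M}$. For Brownian motion, $\kappa=2/\pi$.

**Key words:** Multi-Level Single Linkage, Simple Linkage, local searches, series test, fractional Brownian field

## Introduction and basic definitions

We deal with methods that maximize a function $f$ on $\Omega=[0,1]^d$ by drawing independent uniform points $X_1,X_2,\dots$ and starting local searches from some of them. We write $\mu$ for Lebesgue measure, $D(x,r)$ for the open Euclidean ball and $\omega_d=\mu(D(0,1))$. The symbol $P_f$ denotes probability with respect to the sample when the objective is $f$.

### Multi-Level Single Linkage

MLSL (Rinnooy Kan and Timmer, 1987) is specified by a batch size $N\ge1$ and thresholds $\delta_1\ge\delta_2\ge\dots>0$. The multiples of $N$ are called *epochs*. The point $X_i$ is *free* at an epoch $k\ge i$ if no $j\le k$, $j\ne i$, satisfies

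$$\|X_j-X_i\|<\delta_k\quad\text{and}\quad f(X_j)\ge f(X_i).\tag{1}$$

A local search is started from $X_i$ at the first epoch $T_i$ at which it is free. As in (Locatelli and Schoen, 1996), $M_i=\{T_i<\infty\}$ is the event that this ever happens.

The *classical thresholds*, with parameter $\sigma_M>0$, are given by

$$\omega_d\,\delta_k^d=\sigma_M\frac{\log k}{k}\qquad(k\ge3),\tag{2}$$

and we put $\delta_1=\delta_2=\delta_3$. Analyses of MLSL often also forbid starts near the boundary or near stationary points. We study rule (1) without these additions.

### Simple Linkage

Simple Linkage (SL), analysed in (Locatelli and Schoen, 1996; 1999), tests $X_i$ only once, against $X_1,\dots,X_{i-1}$. Its threshold $\alpha_i$ has the form (2), with a parameter $\sigma$. Let $S_i$ be the event that SL accepts $X_i$.

To compare the two methods, Locatelli and Schoen (1996) replace $f(X_j)$ in (1) by $f(X_j)+\epsilon$, with $\epsilon>0$. For continuous $f$, function values then drop out of (1) when $k$ is large. For $\sigma_M=\beta\sigma$ with $\beta,\sigma>1$, they obtain a positive asymptotic lower bound on $P(S_i\mid M_i)$. Their argument for $P(\neg S_i\mid\neg M_i)\to1$ rests on $P(M_i)\to0$. They remark that the tolerance could be removed under somewhat stronger assumptions on $f$.

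### The question and earlier work

The property $P(M_i)\to0$ says that most rejections are final. It separates MLSL from a postponed version of plain Multistart, in which every point gets a local search. We ask which thresholds guarantee it for the original rule, $\epsilon=0$.

The guarantees known to us rely on the tolerance or on the regularity of $f$. Rinnooy Kan and Timmer (1987) treat twice continuously differentiable functions with separated stationary points, and prove that finitely many searches are started when $\sigma_M>4$. Locatelli (1998) weakens the separation assumption for a modified algorithm. The extensions of Larson and Wild (2018) and Jaiswal and Larson (2021) keep both assumptions. We have not found the present question in this literature.

On the probabilistic side, the fate of one given point under one given $f$ is a boundary-crossing problem for running minima, of the type treated by Klass (1985). Our problem is to determine which neighbourhood profiles can occur at most points of $\Omega$ simultaneously.

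We estimate the probability that a point beats its neighbours by counting such points. This idea comes from work on persistence probabilities (Molchan, 1999; Aurzada, Guillotin-Plantard and Pène, 2016); see Mönch (2026) for recent sharp results. Those probabilities concern one scale, whereas we need the joint behaviour over many scales. Our smooth example is an iterated construction in the spirit of Whitney (1935).

## 1. Theoretical analysis of final rejections

The answer depends on the series

$$\Sigma_i=\sum_{k\ge i}\frac1{k^2\delta_k^d}.$$

For the classical thresholds its general term is $\omega_d/(\sigma_Mk\log k)$, so it diverges for every $\sigma_M$.

A *fractional Brownian field* of index $H\in(0,1)$ is a continuous centred Gaussian field $F$ on $\mathbb R^d$ with $F(0)=0$ and $E(F(x)-F(y))^2=\|x-y\|^{2H}$. It is always taken independent of the sample. The case $d=1$, $H=1/2$ is Brownian motion.

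**THEOREM 1.** *There are constants $c,C>0$, depending only on $d$, such that the following hold whenever $i\ge\max\{2,N\}$ and $\delta_i\le1/4$.*

*(a) For every Borel function $f$ and every $n\ge i$,*

$$P_f(T_i>n)\ge\exp\Big(-C\sum_{k=i}^{4n}\frac1{k^2\delta_k^d}\Big).$$

*In particular $P_f(M_i)\le C\Sigma_i$.*

*(b) There is a continuous $f$ with $P_f(M_i)\ge c\min\{1,\Sigma_i\}$.*

**THEOREM 2.** *Let $\Sigma_1=\infty$.*

*(a) Let $f=f_0+aF$, where $f_0$ is Lipschitz, $a>0$ and $F$ is a fractional Brownian field of any index. With probability one, every sample point is free at infinitely many epochs.*

*(b) The functions $f$ such that $P_f(M_i)=1$ for all $i$ form a dense $G_\delta$ subset of $C(\Omega)$, with the uniform norm.*

**THEOREM 3.** *Let $\Sigma_1=\infty$, $d\ge2$ and $\eta>0$. There is an $f\in C^\infty(\Omega)$ with exactly one local maximizer, strict or otherwise, such that $P_f(M_i)\ge1-\eta$ for all $i$.*

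We first fix some tools. Put

$$v(x,r)=\mu\{y\in\Omega\cap D(x,r):f(y)\ge f(x)\}.$$

Let $W$ be Gaussian white noise on $\mathbb R^d\times(0,\infty)$. Let $\psi\ge0$ be a smooth, radial, nonzero function supported in $D(0,1)$. We realize $F$ as

$$F(y)=\iint\Big[\psi\Big(\frac{y-z}s\Big)-\psi\Big(\frac{-z}s\Big)\Big]s^{H-(d+1)/2}\,W(dz,ds).\tag{3}$$

The variance of $F(y)-F(x)$ is then

$$\int_0^\infty s^{2H-1}\phi(\|y-x\|/s)\,ds,\qquad\phi(u)=\int(\psi(z+ue)-\psi(z))^2dz\le C\min\{1,u^2\},\tag{4}$$

where $e$ is a unit vector. This equals $\|y-x\|^{2H}$ once $\psi$ is normalized. We extend $f_0$ to a Lipschitz function on $\mathbb R^d$.

Let $\Pi$ be a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, independent of $W$. Let $\Pi_t\subset\mathbb R^d$ be the set of locations that have arrived by time $t$. Define

$$A^f_x(t,r)=\{f(y)<f(x)\text{ for all }y\in\Pi_t\text{ with }0<\|y-x\|<r\}.$$

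We omit the superscript when $f=F$, and the subscript when $x=0$. The joint law of the events $A_x(t,r)$ does not depend on $x$. It is also unchanged if all radii are multiplied by $\theta$ and all times by $\theta^{-d}$.

From now on $c$ and $C$ denote positive constants that may change from line to line. The lemmas are in the Appendix.

We begin with the bounds of Theorem 1.

*Proof.* (a) Let $t$ run through those of $i,2i,4i,\dots$ that do not exceed $n$. Let $G_t$ be the event that some $j\le t$, $j\ne i$, satisfies (1) with $\delta_{2t}$ in place of $\delta_k$. On $G_t$, the point $X_i$ is free at no epoch in $[t,2t)$.

Condition on $X_i=x$. Put $R_j=\|X_j-x\|$ if $f(X_j)\ge f(x)$, and $R_j=\infty$ otherwise. The $R_j$ are independent and each $G_t$ is decreasing in them. Such events are positively correlated (Harris, 1960), so

$$P_f(T_i>n\mid X_i=x)\ge\prod_t\Big(1-\big(1-v(x,\delta_{2t})\big)^{t-1}\Big).$$

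Apply Jensen's inequality, expand the logarithm, and use Lemma 5 with $s=l(t-1)+1\ge lt/2$:

$$-\log P_f(T_i>n)\le\sum_t\sum_{l\ge1}\frac1l\int_\Omega\big(1-v(x,\delta_{2t})\big)^{l(t-1)}dx\le C\sum_t\frac1{t\,\delta_{2t}^d}.$$

Finally, $1/(t\delta_{2t}^d)\le4\sum_{2t\le k<4t}k^{-2}\delta_k^{-d}$, and these ranges of $k$ are disjoint.

(b) For $m\ge2$ let $r_m=2^{-m}$, and let $k_m$ be the first epoch $k\ge i$ with $\delta_k\le r_m$. We discard any $m$ for which there is none. We have

$$\delta_k^{-d}\le2^d\sum_{m\ge2:\ \delta_k\le r_m}2^{md}\qquad(k\ge i).$$

Since $i\ge N$, every $k\ge i$ with $\delta_k\le r_m$ is at least $k_m/2$. Summing over $k$ therefore gives

$$\Sigma_i\le C\sum_m\frac{2^{md}}{k_m}.\tag{5}$$

Put $t_m=\max\{4k_m,2^{md}\}$ and $\nu_m=t_mr_m^d\ge1$. By (5), $\sum1/\nu_m\ge c\min\{1,\Sigma_i\}$, and this sum diverges if $\Sigma_i=\infty$.

Let $I$ be a finite set of indices and $w=\sum_{m\in I}1/\nu_m$. Let $V$ be the number of $m\in I$ for which $A_x(t_m,r_m)$ occurs. Lemmas 6 and 7 give $EV\ge cw$ and

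$$EV^2\le Cw+C\sum_{\substack{m,m'\in I\\m<m'}}\frac1{\nu_{m'}}\Big(\frac1{\nu_m}+2^{-(m'-m)H/3}\Big)\le C(w+w^2).$$

By the Cauchy–Schwarz inequality,

$$P\Big(\bigcup_{m\in I}A_x(t_m,r_m)\Big)\ge c\min\Big\{1,\sum_{m\in I}\frac1{\nu_m}\Big\}.\tag{6}$$

This extends to infinite $I$ by monotone convergence.

Condition on $X_i=x$, and take as the other sample points the points of $\Pi$ in $\Omega$, in order of arrival. Then

$$A_x^f(t_m,r_m)\ \text{ and }\ |\Pi_{4k_m}\cap\Omega|\ge k_m\quad\Longrightarrow\quad X_i\text{ is free at }k_m.\tag{7}$$

The set $\Omega\setminus D(x,1/4)$ has measure at least $1/2$. With probability bounded below by an absolute constant, it therefore contains at least $k$ points of $\Pi_{4k}$ for every $k\ge1$. This event is independent of the union in (6).

Taking $H=1/2$, we obtain $E\,P_F(M_i)\ge c\min\{1,\Sigma_i\}$. Some realization of $F$ does at least as well as this average. ∎

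For Theorem 2 we combine (6) with a zero–one law.

*Proof.* (a) Divergence forces $\delta_k\to0$. Define $k_m,t_m,\nu_m$ as above, using any sufficiently large index in place of $i$. Then $k_m\to\infty$ and $\sum1/\nu_m=\infty$. The sum still diverges over $I=\{m:\nu_m\le m^2\}$.

Fix $x$, and apply (6) to the tails of $I$. With probability at least $c$, the event $A_x(t_m,r_m)$ occurs for infinitely many $m\in I$.

Now apply Lemma 8 with $\Lambda=2^{m/2}$. Its error bounds are summable over $m\in I$. Hence, almost surely, for all large $m\in I$ the events

$$A_x^f(t_m,r_m),\qquad A_x(t_m,r_m),\qquad\tilde A_x(t_m,r_m;2^{m/2})$$

all occur or all fail. The third depends only on $W$ at scales $s\le2^{-m/2}$ and on $\Pi$ in $D(x,2^{-m})$. Its occurrence infinitely often is thus a tail event for a sequence of independent scale bands and spatial shells. By Kolmogorov's law it has probability one.

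Almost surely $|\Pi_{4k}\cap\Omega|\ge k$ for all large $k$. For any given $i$, implication (7) holds as soon as $k_m\ge i$. So, conditionally on $X_i=x$, the point $X_i$ is almost surely free at infinitely many epochs. Integrate over $x$ and intersect over $i$.

(b) Given the sample, being free at a given epoch amounts to finitely many strict inequalities between values of $f$. These survive small uniform perturbations of $f$. By Fatou's lemma, $f\mapsto P_f(M_i)$ is lower semicontinuous. The set in question is $\bigcap_{i,l}\{f:P_f(M_i)>1-1/l\}$, so it is a $G_\delta$. It is dense by (a) and Fubini's theorem, because Lipschitz functions are dense and $a$ is arbitrary. ∎

In the proof of Theorem 3, the peaks of the random field are replaced by nested terraces on a slope.

*Proof.* Let $k_m$ now be the first epoch with $\delta_k\le3^{-m}/6$. The argument for (5) shows that $\sum3^{md}/k_m=\infty$. Choose $\theta_m\in(0,1)$, $m\ge1$, with

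$$1-\theta_m^d\le2^{-m}\min\{\eta,\ 1/2,\ 1/(mk_m)\}.$$

*The cubes.* The only cube of generation 0 is $\Omega$. Cut each cube of generation $m-1$ into $3^d$ equal cubes, and shrink each of these about its centre by the factor $\theta_m$. The resulting closed cubes are its *children*, and they form generation $m$.

Let $h_m$ be their side and $K_m$ their union, and let $K=\bigcap K_m$. Then

$$3^{-m}/2\le h_m\le3^{-m},\qquad\mu(K)\ge1-\eta,\qquad\mu(K_m\setminus K)\le\frac1{mk_m}.$$

*The function.* Put $\ell(y)=y_1+\dots+y_d$ and $\varphi_0=\ell$. Suppose that $\varphi_m$ is smooth and has no critical point. Suppose also that on each cube $Q=q+h_m\Omega$ of generation $m$ it has the form

$$\varphi_m(q+h_my)=b_Q+a_m\ell(y),\qquad a_m>0.$$

Take $g_s$ from Lemma 10, with $\theta=\theta_{m+1}$ and $s=s_{m+1}$. Put $\varphi_{m+1}(q+h_my)=b_Q+a_mg_s(y)$ on each such cube, and $\varphi_{m+1}=\varphi_m$ elsewhere. The same properties then hold for $m+1$, with $a_{m+1}=a_ms_{m+1}\theta_{m+1}/3$.

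By property (iv) of that lemma, $\|\varphi_{m+1}-\varphi_m\|_{C^m}\le B_ma_m$, where $B_m$ depends on the numbers $\theta_j$ but not on the numbers $s_j$. For $m\ge1$, choose $s_m$ so small that $B_ma_m\le2^{-m}$. Then $\varphi_m$ converges in $C^\infty$ to a function $f$.

Let $Q$ be a cube of generation $m$. We have $f=\varphi_m$ on $\partial Q$ and outside $K_m$. Also $f(Q)\subset\varphi_m(Q)$, since no later step enlarges the range. Property (iii) therefore gives two facts:

* All values of $f$ on the middle child of $Q$ exceed all its values on the other children.
* The value of $f$ at the top corner $q+h_m(1,\dots,1)$ exceeds all its values on the children.

By the second fact, each point of $K$ is a limit of strictly better points. Near any other point, $f$ equals some $\varphi_m$ and so has nonzero gradient. Near $\partial\Omega$ we have $f=\ell$. Hence $(1,\dots,1)$ is the only local maximizer.

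*The acceptances.* Choose positive numbers $\beta_m\to\infty$ so slowly that $\sum3^{md}/(\beta_mk_m)=\infty$. Let $L_m$ be the least positive integer with $3^{-(m+L_m)d}\le1/(\beta_mk_m)$. Then

$$3^{-dL_m}\ge3^{-d}\min\{1,\ 3^{md}/(\beta_mk_m)\},$$

so $\sum3^{-dL_m}=\infty$.

If $x$ is uniform in $K$, the successive children containing it are independent uniform choices. Let $U_m$ be the event that the middle child is chosen in all of the generations $m+1,\dots,m+L_m$. It has probability $3^{-dL_m}$. For $m<m'$, either $U_m$ and $U_{m'}$ are independent, or

$$P(U_m\cap U_{m'})\le3^{-d(m'-m)}P(U_{m'}).$$

The number of occurrences among $U_1,\dots,U_n$ thus has variance at most a constant times its mean. By Chebyshev's inequality, almost every $x\in K$ satisfies $U_m$ for infinitely many $m$.

For such $x$ and $m$, the ball $D(x,\delta_{k_m})$ lies in the generation-$m$ cube of $x$, because $\delta_{k_m}\le h_m/3$. By the first fact, a point of $K$ in this cube is strictly worse than $x$ unless it lies in the generation-$(m+L_m)$ cube of $x$. Therefore

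$$k_m\,v(x,\delta_{k_m})\le\frac1{\beta_m}+\frac1m\longrightarrow0$$

along these $m$. Given $X_i=x$, the probability that $X_i$ is free at $k_m$ tends to 1 along the same indices. Hence $P_f(M_i)\ge\mu(K)\ge1-\eta$. ∎

### 1.1. Consequences for SL and for the choice of thresholds

Use the classical thresholds, with any $\sigma,\sigma_M>0$ and no tolerance. Lemma 5 gives $P_f(S_i)=O(1/\log i)$ for every Borel $f$. For the objectives of Theorem 2(b), and those of Theorem 3 with $\eta<1$, it follows that

$$P_f(S_i\mid M_i)=O(1/\log i).$$

Thus, for $d\ge2$, smoothness and finiteness of the set of local maxima cannot replace the tolerance in the comparison of Locatelli and Schoen (1996).

A condition on the critical set does make most rejections final. Let $Z$ be the set where a Borel function $f$ is not differentiable or has zero gradient. At an interior point $x\notin Z$ we have $v(x,r)\ge\omega_dr^d/3$ for small $r$. Using the events $G_t$ above, we get for large $i$

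$$P_f(M_i\mid X_i=x)\le\sum_{j\ge0}(2^ji)^{-\sigma_M/7}.$$

Hence $\limsup_iP_f(M_i)\le\mu(Z)$. So, for the classical thresholds, Theorem 3 cannot hold with $\eta=0$, and $P_f(M_i)\to0$ for every nonconstant real-analytic $f$.

Alternatively, one can enlarge the thresholds slightly. If the right side of (2) is multiplied by $(\log\log k)^2$ for large $k$, Theorem 1 gives $P_f(M_i)=O(1/\log\log i)$ uniformly over all Borel functions.

## 2. The length of the delay

We now determine how long a rejected point waits in the setting of Theorem 2(a). Call $z$ an *$r$-peak* if $F(z)\ge F(y)$ for all $y\in D(z,r)$. Let $\lambda$ be the expected number of 1-peaks in $\Omega$, and put $\kappa=\omega_d\lambda$. Lemma 6 shows that $0<\kappa\le2^d$, and that $\kappa=2/\pi$ for Brownian motion.

**THEOREM 4.** *Let $f=f_0+aF$ be as in Theorem 2(a), and use the classical thresholds with any $\sigma_M>0$ and any $N$. With probability one, for all $u\ge1$,*

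$$\lim_{n\to\infty}\frac1n\,\#\{i\le n:T_i\le n^u\}=1-u^{-\kappa/\sigma_M}.$$

*Proof.* By monotonicity and continuity in $u$, it suffices to treat one $u>1$. Take as the sample the points of $\Pi$ in $\Omega$, in order of arrival. Their arrival times $\tau_k$ satisfy $\tau_k/k\to1$ almost surely. Extend (2) to a function $\delta(t)$ of real $t\ge3$.

Fix $\rho>1$ and put $t_j=\rho^j$. Let $Z_n$ be the count in the statement, and let $n$ be large.

For the lower bound, define $J$ by $t_{J+1}\le n<t_{J+2}$ and put $r_j=\delta(t_{j-1})$. Every $X_i\in\Pi_{t_J}$ has $i\le t_{J+1}\le n$. Suppose that $A^f_{X_i}(t_j,r_j)$ holds for some $j\in[J+2,uJ]$. The first epoch $k\ge t_{j-1}$ satisfies

$$i\le k\le n^u,\qquad\tau_k\le t_j,\qquad\delta_k\le r_j,$$

so $X_i$ is free at $k$. Lemma 9, with $b=\rho\sigma_M\log\rho/\omega_d$, gives

$$\liminf\frac{Z_n}n\ge\rho^{-2}\Big(1-u^{-\frac\kappa{\sigma_M}\frac{1-1/\rho}{\rho\log\rho}}\Big).$$

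For the upper bound, define $J$ by $t_{J-2}\le n<t_{J-1}$ and put $r_j=\delta(t_{j+2})$. All of $X_1,\dots,X_n$ belong to $\Pi_{t_J}$. Discard those with $i\le n/\log n$, and those within distance $\delta(n/\log n)$ of $\partial\Omega$. Almost surely only $o(n)$ points are discarded.

Suppose that a remaining point $X_i$ is free at an epoch $k\le n^u$, and define $j$ by $t_{j+1}\le k<t_{j+2}$. Then $J-\sqrt J\le j\le uJ$, and

$$t_j\le\tau_k,\qquad r_j\le\delta_k,\qquad D(X_i,r_j)\subset\Omega.$$

So $A^f_{X_i}(t_j,r_j)$ holds. Lemma 9, with $b=\rho^{-2}\sigma_M\log\rho/\omega_d$, gives

$$\limsup\frac{Z_n}n\le\rho^2\Big(1-u^{-\frac\kappa{\sigma_M}\frac{\rho^2(1-1/\rho)}{\log\rho}}\Big).$$

Let $\rho\downarrow1$ along a sequence. ∎

No objective can make the tail of the delay lighter than a power of $u$. Indeed, for the classical thresholds Theorem 1(a) gives

$$\liminf_iP_f(T_i>i^u)\ge u^{-C\omega_d/\sigma_M}$$

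for every Borel $f$.

The delays are very long. For Brownian motion and $\sigma_M=4$, the limit in Theorem 4 reaches $1/2$ only at $u=2^{2\pi}\approx78$. The results therefore describe what MLSL guarantees in the limit, and do not predict a visible effect in short runs.

## Conclusions

For the basic MLSL rule with non-increasing thresholds, most rejections are final for every continuous objective if and only if $\sum k^{-2}\delta_k^{-d}<\infty$. The classical thresholds fail this test for every value of their parameter, while an extra factor $(\log\log k)^2$ in the volume of the ball passes it.

With the classical thresholds and a generic continuous objective, MLSL eventually starts from every sample point, as Multistart does. The probability that SL accepts the $i$-th point still tends to 0, so the two methods differ sharply once the tolerance is removed.

We have evaluated $\kappa$ only for Brownian motion. Its value for other fields remains open, as does the best constant in Theorem 1(a).

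## Appendix

We use the Mecke formula and its two-point version (Last and Penrose, 2018, Chapter 4). They express the expected sum over the points, or pairs of distinct points, of a Poisson process as an integral in which those points are added to the process. Adding $x$ itself does not affect the events $A_x^f$, or the events $\tilde A_x$ defined below.

**LEMMA 5.** *For every Borel $f$, every $0<r\le1$ and every integer $s\ge1$,*

$$\int_\Omega(1-v(x,r))^{s-1}dx\le\frac{4^d}{\omega_d\,s\,r^d}.$$

*Proof.* Draw $s$ uniform points. Keep those for which no other point is both at distance less than $r$ and at least as good. The expected number kept is $s$ times the integral.

Of any two points, one is at least as good as the other. So the points kept are at mutual distances at least $r$. The balls of radius $r/2$ around them are disjoint and lie in a cube of side 2, which bounds their number by $4^d/(\omega_dr^d)$. ∎

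**LEMMA 6.** *We have $P(A(t,r))\le2^d/(\omega_dtr^d)$, and*

$$tr^d\,P(A(t,r))\to\lambda>0\qquad\text{as }tr^d\to\infty.$$

*In particular $P(A(t,r))\ge c/(tr^d)$ when $tr^d\ge1$. For fixed $\rho>1$ and $\theta\in(0,1)$, as $tr^d\to\infty$,*

$$P\Big(\big(A(t,r)\cap A(\rho t,\theta r)\big)\setminus A(\rho t,r)\Big)=o\Big(\frac1{tr^d}\Big).\tag{8}$$

*For Brownian motion, $\lambda=1/\pi$.*

*Proof.* By scaling, take $r=1$. Let $\mathcal Z_t$ be the set of $z\in\Pi_t$ for which $A_z(t,1)$ holds. It is stationary, with intensity $tP(A(t,1))$, and its points are at mutual distances at least 1. The ball $D(0,1/2)$ contains at most one of them, which gives the upper bound.

A continuous Gaussian field on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Apply this to all unions of two closed balls with rational centres and radii. It follows that, almost surely, distinct local maximizers of $F$ have distinct values.

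The $R$-peaks are therefore at mutual distances at least $R$. They form a stationary process, of intensity $\lambda R^{-d}<\infty$ by scaling. This intensity is continuous in $R$, so almost surely every 1-peak is an $R$-peak for some $R>1$. By stationarity, almost surely no 1-peak lies on $\partial\Omega$.

Each 1-peak $z$ is thus the unique maximizer of $F$ on a closed ball about $z$ of radius greater than 1. Let $z_t$ be the best point of $\Pi_t$ in that ball. Since $\Pi_t$ becomes dense, $z_t\to z$, and so $z_t\in\mathcal Z_t$ for large $t$.

Conversely, by density and continuity, every limit point of the sets $\mathcal Z_t$ as $t\to\infty$ is a 1-peak. By compactness and the separation of $\mathcal Z_t$, for large $t$ the set $\mathcal Z_t\cap\Omega$ consists exactly of the points $z_t$ associated with the 1-peaks in $\Omega$. Bounded convergence gives $tP(A(t,1))\to\lambda$.

For large $t$, the point $z_{\rho t}$ is at distance less than $\theta$ from $z_t$ and is at least as good. If $A_{z_t}(\rho t,\theta)$ holds, the two points coincide, and so $z_t\in\mathcal Z_{\rho t}$. The number of points of $\Pi_t\cap\Omega$ at which the event in (8) occurs is therefore eventually zero. It is also bounded, so the Mecke formula gives (8).

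To see that $\lambda>0$, let $\xi=W(D(0,1)\times[1,2])$. By (3),

$$F=\xi\,(g-g(0))+F',$$

where $F'$ is continuous and independent of $\xi$, and $g\ge0$ is a nonzero continuous function vanishing outside $D(0,3)$. With positive probability $\xi$ is so large that the maximum of $F$ over the closure of $D(0,5)$ is attained in $D(0,3)$. The maximizer is then a 1-peak, so $\lambda>0$. The stated lower bound follows from the limit and from $P(A(t,1))\ge e^{-\omega_dt}$.

For Brownian motion, the measures of $\{F\ge0\}$ in $[0,1]$ and in $[-1,0]$ are independent and follow Lévy's arcsine law. Hence

$$P(A(t,1))=\Big(\int_0^1\frac{e^{-ty}\,dy}{\pi\sqrt{y(1-y)}}\Big)^2\sim\frac1{\pi t}.\qquad∎$$

**LEMMA 7.** *For all $t,t'>0$ and $0<r'\le r$,*

$$P\big(A(t,r)\cap A(t',r')\big)\le\frac C{t'r'^{\,d}}\Big(\frac1{tr^d}+\Big(\frac{r'}r\Big)^{H/3}\Big),$$

*where $C$ depends only on $d$ and $H$.*

*Proof.* By scaling, take $r=1$ and $r'=\theta\le1$. Let $\mathcal Z$ be the set of $z\in\Pi_{t'}$ for which $A_z(t,1)\cap A_z(t',\theta)$ holds. The ball $D(0,\theta/2)$ contains at most one point of $\mathcal Z$. The Mecke formula therefore gives

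$$t'\omega_d(\theta/2)^d\,P\big(A(t,1)\cap A(t',\theta)\big)=P\big(\mathcal Z\cap D(0,\theta/2)\ne\emptyset\big).$$

On the event on the right, every $y\in\Pi_t\cap D(0,1/2)$ satisfies $F(y)\le\sup_{D(0,\theta)}F$. Put $h=\theta^{2H/3}$ and $s=\min\{t,\theta^{-H/3}\}$. Then at least one of the following occurs.

1. $\sup_{D(0,\theta)}F>h$. The supremum is nonnegative and has mean $C\theta^H$, so this has probability at most $C\theta^{H/3}$.
2. Some $y\in\Pi_s\cap D(0,1/2)$ has $0\le F(y)\le h$. This has probability at most $sh\int_{D(0,1/2)}\|y\|^{-H}dy\le C\theta^{H/3}$.
3. $A(s,1/2)$ holds. By Lemma 6, this has probability at most $C/s\le C(1/t+\theta^{H/3})$.

Adding the three bounds completes the proof. ∎

Given $r>0$ and $\Lambda\ge2$, let $\tilde F$ be a continuous version of the field obtained by restricting (3) to $r/\Lambda\le s\le r\Lambda$. Define

$$\tilde A_x(t,r;\Lambda)=\{\tilde F(y)<\tilde F(x)\text{ for all }y\in\Pi_t\text{ with }r/\Lambda<\|y-x\|<r\}.$$

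This event is determined by the points of $\Pi$ in the indicated shell and by $W$ on $D(x,2r\Lambda)\times[r/\Lambda,r\Lambda]$. Put $\gamma=\min\{H,1-H\}$.

**LEMMA 8.** *Let $f=f_0+aF$. The events $A_x^f(t,r)$, $A_x(t,r)$ and $\tilde A_x(t,r;\Lambda)$ all occur or all fail, except with probability at most*

$$Ctr^d\big(\Lambda^{-\gamma}+r^{1-H}\big).$$

*Here $C$ depends only on $d$, $H$, $\psi$ and the Lipschitz constant $L$ of $f_0/a$.*

*Proof.* The probability that $\Pi_t$ has a point within distance $r/\Lambda$ of $x$ is at most $\omega_dtr^d\Lambda^{-d}$.

Fix $y$ with $0<\|y-x\|<r$. Write $\Delta=F(y)-F(x)=\tilde\Delta+R$, where $\tilde\Delta=\tilde F(y)-\tilde F(x)$. The two summands are independent, and (4) gives

$$ER^2\le C(r/\Lambda)^{2H}+Cr^2(r\Lambda)^{2H-2}\le Cr^{2H}\Lambda^{-2\gamma}.$$

The Gaussian variables $\Delta$ and $\tilde\Delta$ differ in sign with probability

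$$\frac1\pi\arcsin\sqrt{ER^2/E\Delta^2}\le Cr^H\Lambda^{-\gamma}\|y-x\|^{-H}.$$

The signs of $\Delta$ and $f(y)-f(x)$ can differ only if $|\Delta|\le L\|y-x\|$. This has probability at most $Lr^{1-H}$.

Integrate the last two bounds against $t\,dy$ over $D(x,r)$. This bounds the expected number of points of $\Pi_t$ at which some signs differ. ∎

**LEMMA 9.** *Let $f=f_0+aF$, $\rho>1$, $b>0$ and $u>1$. Let $t_j=\rho^j$, and let $r_j$ satisfy $t_jr_j^d\sim bj$. Let $p_J\sim J$ and $q_J\sim uJ$ be integers. Let $Y_J$ count the points $x\in\Pi_{t_J}\cap\Omega$ for which $A_x^f(t_j,r_j)$ holds for some $j\in[p_J,q_J]$. Then, almost surely,*

$$Y_J/t_J\to1-u^{-(1-1/\rho)\lambda/b}.$$

*Proof.* Constants may depend on all the fixed data. We first treat a single point. Put

$$A_j=A(t_j,r_j),\qquad E_j=A_j\setminus A(t_{j+1},r_j).$$

Since $r_{j+1}/r_j\to\rho^{-1/d}$, for large $j$ we have $A_j\subset E_j\cup A_{j+1}$. The unions of the $A_j$ and of the $E_j$ over $[p_J,q_J]$ thus differ by a subset of $A_{q_J+1}$, whose probability tends to 0. By Lemma 6,

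$$P(E_j)\sim\frac{(1-1/\rho)\lambda}{bj},\qquad\sum_{j=p_J}^{q_J}P(E_j)\to\frac{(1-1/\rho)\lambda}b\log u.\tag{9}$$

For large $j$ and all $l\ge1$, we have $\rho^{-2l/d}\le r_{j+l}/r_j\le\rho^{-l/(2d)}$. Lemma 7 then gives

$$P(E_j\cap E_{j+l})\le\frac Cj\Big(\frac1j+\rho^{-lH/(6d)}\Big).\tag{10}$$

Moreover, $E_j\cap E_{j+l}$ is contained in the event in (8) with $t=t_j$, $r=r_j$ and $\theta=\rho^{-2l/d}$. So for each fixed $l$,

$$P(E_j\cap E_{j+l})=o(1/j).\tag{11}$$

Put $\Lambda_j=j^{4/\gamma}$ and

$$\tilde E_j=\tilde A(t_j,r_j;\Lambda_j)\setminus\tilde A(t_{j+1},r_j;\Lambda_j).$$

By Lemma 8, the symmetric difference of $E_j$ and $\tilde E_j$ has probability $O(j^{-3})$. The event $\tilde E_j$ involves only scales of $W$, and distances of points of $\Pi$ from the origin, that lie in $[r_j/\Lambda_j,r_j\Lambda_j]$. For $j,j'\in[p_J,q_J]$ these intervals are disjoint once $|j-j'|>C\log J$. Hence $\tilde E_j$ is independent of the whole family of such $\tilde E_{j'}$.

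In this situation, Theorem 1 of Arratia, Goldstein and Gordon (1989) states that

$$\Big|P(\text{no }\tilde E_j\text{ occurs})-e^{-\sum P(\tilde E_j)}\Big|\le\sum_{|j-j'|\le C\log J}P(\tilde E_j)P(\tilde E_{j'})+\sum_{0<|j-j'|\le C\log J}P(\tilde E_j\cap\tilde E_{j'}),$$

all indices ranging over $[p_J,q_J]$. The first sum on the right is $O(\log J/J)$. In the second, use (11) for $|j-j'|\le l_0$ and (10) otherwise. This bounds it by

$$o(1)+C\sum_{l>l_0}\rho^{-lH/(6d)},$$

and $l_0$ is arbitrary. Together with (9), this yields

$$P\Big(\bigcup_{j=p_J}^{q_J}A_j\Big)\to1-u^{-(1-1/\rho)\lambda/b}.\tag{12}$$

Now define $\tilde Y_J$ like $Y_J$, but with the events $\tilde A_x(t_j,r_j;\Lambda_j)$. Lemma 8 and the Mecke formula give

$$E|Y_J-\tilde Y_J|=O(t_JJ^{-2}),$$

so $(Y_J-\tilde Y_J)/t_J\to0$ almost surely. They also show that $E\tilde Y_J/t_J$ has the limit in (12).

Whether $x$ is counted in $\tilde Y_J$ depends only on $\Pi$ and $W$ within spatial distance $R_J=\max_{p_J\le j\le q_J}2r_j\Lambda_j$ of $x$. In the two-point Mecke formula, the terms for pairs at distance greater than $2R_J$ therefore factorize. Hence

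$$\operatorname{Var}(\tilde Y_J/t_J)\le t_J^{-1}+\omega_d(2R_J)^d.$$

The right side decays exponentially in $J$. Chebyshev's inequality and the Borel–Cantelli lemma finish the proof. ∎

**LEMMA 10.** *Let $d\ge2$, $\theta\in(0,1)$ and $\ell(y)=y_1+\dots+y_d$. Cut $\Omega$ into $3^d$ equal cubes with centres $z_j$, where $z_0$ is the middle one. Let $Q_j$ be the closed cube with centre $z_j$ and side $\theta/3$. For all sufficiently small $s>0$ there are smooth functions $g_s:\Omega\to[0,d]$ such that:*

*(i) $g_s$ has no critical point and equals $\ell$ near $\partial\Omega$;*

*(ii) $g_s-s\ell$ is constant on each $Q_j$;*

*(iii) $\max_{Q_j}g_s<\min_{Q_0}g_s$ for $j\ne0$, and $\max_{Q_0}g_s<d$;*

*(iv) each derivative of $g_s$ is bounded uniformly in $s$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, even and non-increasing on $[0,\infty)$, equal to 1 on $[-\theta/6,\theta/6]$ and supported in $(-1/6,1/6)$. Put $\chi_j(y)=\prod_l\chi(y_l-z_{j,l})$ and

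$$\Psi_s(y)=y-(1-s)\sum_j\chi_j(y)(y-z_j).$$

This map sends $\Omega$ into itself, is the identity near $\partial\Omega$, and equals $z_j+s(y-z_j)$ on $Q_j$. On the $j$-th of the $3^d$ cubes its Jacobian determinant is

$$\zeta^{d-1}\big(\zeta-(1-s)\langle y-z_j,\nabla\chi_j\rangle\big),\qquad\zeta=1-(1-s)\chi_j\ge s.$$

The determinant is positive because $\langle y-z_j,\nabla\chi_j\rangle\le0$.

Since $d\ge2$, we can choose an interior point $z^*$ with $\ell(z^*)>\max_j\ell(z_j)$ such that the segment $[z_0,z^*]$ contains no other centre. Take a smooth vector field that equals $z^*-z_0$ near this segment and vanishes near $\partial\Omega$ and near the other centres. Its time-one map $\Theta$ is a diffeomorphism of $\Omega$. It is the translation by $z^*-z_0$ near $z_0$, and the identity near $\partial\Omega$ and near the other centres.

Put $g_s=\ell\circ\Theta\circ\Psi_s$. Property (i) follows from the chain rule. Property (iv) holds because $\Psi_s$ is affine in $s$. For small $s$,

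$$g_s(y)=\ell(z^*)+s\,\ell(y-z_0)\ \text{ on }Q_0,\qquad g_s(y)=\ell(z_j)+s\,\ell(y-z_j)\ \text{ on }Q_j,\ j\ne0.$$

This gives (ii) and (iii). ∎
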